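\documentclass[onecolumn,11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\en}{\mathbf{en}}
\newcommand{\req}{\mathbf{req}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Cost of Changing the Number of Resources\\ in Coalitional Resource Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Coalitional Resource Game (CRG), agents pool their endowments, and a coalition is successful if it can
pay for a set of goals that satisfies all its members. Earlier work showed that the main decision problems on
these games stay hard when the number of resources is bounded. We ask what an additional resource contributes
to the model. Call two games on the same agents \emph{equivalent} if they have the same successful
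coalitions; their goals may differ. How large must a game with $s$ resources be, if it is to be equivalent to
a given game with $t$ resources?

We answer this question for all fixed $t$ and $s$. One resource can express every game, but may need
exponentially many goals. Let $s\ge2$ and $\rho=\max\{t/s,\,(t-1)/(s-1)\}$. Without any complexity assumption,
we show the following.
\begin{enumerate}
\item A game with $n$ agents, $t$ resources, $b$-bit numbers and $\sigma$ goals wanted by more than one agent
can be turned, in polynomial time, into an equivalent game with $s$ resources and numbers of
$\rho b+O((\sigma+1)\log n)$ bits.
\item The rate $\rho$ is optimal. Any smaller rate forces exponentially many goals, even for some games that
have a single goal.
\item For $s<t$ the term $\sigma\log n$ is optimal up to a constant factor, unless more than $2^{\sigma}$
goals are allowed.
\end{enumerate}
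Thus, with numbers in binary, two resources are polynomially as succinct as any fixed number of resources.
With numbers in unary, every additional resource makes some games superpolynomially more succinct.
\end{abstract}

\section{Introduction}

\subsection{Coalitions and Resources}
Suppose that several laboratories pool processor time, memory and bandwidth in order to run experiments. Some
groups of laboratories can satisfy all their members and others cannot. Could the same groups be singled out
by a system of accounts that uses only two currencies, or only one? If so, how long must its price list be,
and how precise must the prices be?

The Coalitional Resource Games of Wooldridge and Dunne~\cite{WD} are the natural setting for this question.
The number of resources is one of the parameters in the complexity analyses of Shrot, Aumann and
Kraus~\cite{SAK} and of Chitnis, Hajiaghayi and Liaghat~\cite{CHL}. The latter authors conclude that bounding
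this parameter brings no tractability for the problems they study. We look at the other side of the same
restriction, and determine how much succinctness is lost by imposing it.

\subsection{Formal Model of Coalitional Resource Games}
A \emph{game} $\Gamma$ has a set $Ag$ of $n\ge2$ agents, a finite set $G$ of goals, and $t\ge1$ resources.
Agent $i$ \emph{wants} the goals in a set $G_i\subseteq G$ and owns an endowment $\en(i)\in\Z_{\ge0}^t$. Goal
$g$ has a requirement $\req(g)\in\Z_{\ge0}^t$. We extend $\en$ and $\req$ to sets by summation, and we compare
vectors coordinatewise.

A \emph{coalition} is a non-empty set of agents. A set $Q\subseteq G$ \emph{satisfies} a set of agents if each
of them wants some goal in $Q$. It is a \emph{witness} for a coalition $C$ if it satisfies $C$ and
$\req(Q)\le\en(C)$. A coalition that has a witness is \emph{successful}.

A goal is \emph{shared} if at least two agents want it, and \emph{private} otherwise. A shared goal is paid
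for once, however many agents it satisfies. We write $\sigma$ for the number of shared goals. The
\emph{numbers} of a game are the coordinates of its endowments and requirements. Its \emph{bit length} is the
least $b\ge1$ such that all its numbers are less than $2^b$. Logarithms are to base~2.

\section{Problem Definition and Previous Work}

\subsection{Equivalent Games}
\begin{definition}
Two games are \textbf{equivalent} if they have the same agents and the same successful coalitions.
\end{definition}
Goals and resources may change freely, but no auxiliary agents may be added. Equivalent games give the same
answers to the four coalition formation problems of~\cite{SAK}: whether a coalition is successful (SC),
whether a successful coalition of size $k$ exists (ESCK), and whether a coalition is maximal (MAXC) or maximal
and successful (MAXSC). Questions about a particular resource or goal set are not preserved.

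Our problem is the following. Given a game with $t$ resources, how many goals and what bit length does an
equivalent game with $s$ resources need? Throughout, $t$ and $s$ are fixed, and the constants in $O(\cdot)$
and $\Omega(\cdot)$ may depend on them.

\subsection{Previous Work}
SC is NP-hard for a bounded number of resources~\cite{SAK}, and so is ESCK~\cite{CHL}. Such results concern
the answer to a single question. They do not say whether all the successful coalitions of a game can be
reproduced with few resources. Wooldridge and Dunne~\cite{WD} compared CRGs with qualitative coalitional
games. They showed that a translation into a CRG need not exist, and can be exponentially large when it does.
We know of no earlier comparison of the succinctness of CRGs with different numbers of resources.

A game with one goal, wanted by everybody, is an intersection of $t$ weighted voting games. If the new game
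must also have this form, then the least possible number of resources is the \emph{dimension} of Taylor and
Zwicker~\cite{TZ}, and every dimension occurs. Chv\'atal and Hammer~\cite{CH} studied the corresponding
problem of aggregating inequalities in $0/1$ programs. In those settings a constraint cannot in general be
removed at any price. Here it can, because new goals are allowed.

We use several known ideas. Bounded integer \emph{equations} can be merged into one, a technique that goes
back to Mathews~\cite{Mat}. One equation can also be split into several with smaller numbers; see Abboud, Lewi
and Williams~\cite{ALW}. An inequality can be replaced by a short disjunction of equations by rounding at a
suitable scale~\cite{VW,HP,NLZ}, and the second half of Lemma~\ref{lem:ledger} is a version of that argument.
Combining these tools directly spends one resource on enforcing the equations. This multiplies the bit length
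by $t/(s-1)$, which is strictly more than the optimal rate found below. Finally, the proof in
Section~\ref{sec:rate} follows the use of codes in multi-partition communication complexity~\cite{DHJSS}.

\section{Our Results \& Techniques}
We first observe that one resource can express every game, but that it may need exponentially many goals to
express a game with two resources (Section~\ref{sec:one}). For $s\ge2$ define the \emph{exchange rate}
\[
\rho(t,s)=\max\Big\{\frac ts,\ \frac{t-1}{s-1}\Big\}=
\begin{cases} t/s & \text{if } s\ge t,\\ (t-1)/(s-1) & \text{if } s\le t.\end{cases}
\]
Our main results are as follows.
\begin{enumerate}
\item Every game with $t$ resources can be translated in polynomial time into an equivalent game with $s$
resources, private goals only, and bit length at most $\rho(t,s)\,b+2\sigma\log n+O(\log n)$
(Theorem~\ref{thm:upper}).
\item For every $\varepsilon>0$ there are games with one goal and $O(b)$ agents for which bit length
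$(\rho(t,s)-\varepsilon)b$ forces $2^{\varepsilon b/2}$ goals (Theorem~\ref{thm:rate}).
\item For $s<t$ there are games with bit length $O(\log n)$ and $\sigma=\Theta(n^{1/3})$ for which every
equivalent game with $s$ resources has more than $2^\sigma$ goals or bit length $\Omega(\sigma\log n)$
(Theorem~\ref{thm:shared}).
\end{enumerate}
For example, when few goals are shared, passing from three resources to two doubles the bit length in the
worst case. Passing from two to three saves only a third of it. Figure~\ref{fig:summary} shows when resources
can be removed at polynomial cost.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & $s=1$ & $2\le s<t$\\ \hline
Binary numbers & No (Theorem~\ref{thm:gap}) & Yes (Theorem~\ref{thm:upper})\\ \hline
Unary numbers, $\sigma$ bounded & No (Theorem~\ref{thm:gap}) & Yes (Theorem~\ref{thm:upper})\\ \hline
Unary numbers, $\sigma$ unbounded & No (Theorem~\ref{thm:gap}) & No (Theorem~\ref{thm:shared})\\ \hline
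\end{tabular}
\end{center}
\caption{For fixed $t>s$, does every game with $t$ resources have an equivalent game of polynomial size with
$s$ resources? Both games use the same encoding, and $\sigma$ refers to the given game.}
\label{fig:summary}
\end{figure}

For the translation, we first arrange that every successful coalition can spend its endowment exactly. We
then add or remove one resource at a time by means of the Chinese Remainder Theorem. Both steps keep using
every resource as an inequality, which is what improves on the rate $t/(s-1)$.

The lower bounds cut successful coalitions into pieces and glue the pieces into a coalition that ought to
fail. The difficulty is that the new game may share goals in any way, so it controls where a coalition can be
cut. In Section~\ref{sec:rate} we handle this with a game that is hard for every cut into two halves. In
Section~\ref{sec:shared} we show that a game with too few resources is forced to use many goals on certain
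coalitions, which can therefore be cut in many places.

\section{Games with One Resource}\label{sec:one}
We begin with two tools used in all our lower bounds. The \emph{surplus} of a set $A$ of agents with a set $Q$
of goals is the vector $\en(A)-\req(Q)$.

\begin{lemma}\label{lem:glue}
Let a coalition $C$ be the disjoint union of $A_1,\dots,A_k$, and let $Q_1\cup\dots\cup Q_k$ satisfy $C$. If
the surpluses of the pairs $(A_j,Q_j)$ have a non-negative sum, then $C$ is successful.
\end{lemma}
\begin{proof}
We have $\req(\bigcup_j Q_j)\le\sum_j\req(Q_j)\le\sum_j\en(A_j)=\en(C)$.
\end{proof}

To \emph{group} a successful coalition, take a witness, assign to each member a goal of the witness that it
wants, and discard the unassigned goals. The remaining goals still form a witness. The members assigned to one
goal form a \emph{group}. The surpluses of the groups, each taken with its own goal, have a non-negative sum.

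\begin{theorem}\label{thm:one}
A family $\mathcal F$ of coalitions is the family of successful coalitions of some game if and only if it is
closed under disjoint unions. In that case one resource and $|\mathcal F|$ goals suffice.
\end{theorem}
\begin{proof}
The condition is necessary by Lemma~\ref{lem:glue}. Conversely, give each agent one unit of a single resource.
For each $S\in\mathcal F$ create a goal that requires $|S|$ units and is wanted exactly by the members of $S$.
A witness for $C$ is then a collection of sets in $\mathcal F$ that covers $C$ and has total size at most
$|C|$. This is the same as a partition of $C$ into sets of $\mathcal F$, which exists if and only if
$C\in\mathcal F$.
\end{proof}

\begin{theorem}\label{thm:gap}
For every $h\ge1$ there is a game with two resources, $2h+1$ agents, one private goal per agent and numbers at
most $h$, such that every equivalent game with one resource has at least $\binom{2h}{h}$ goals.
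\end{theorem}
\begin{proof}
Agent $0$ owns $(0,h)$ and its goal requires $(h,0)$. Each of the other $2h$ agents owns $(1,0)$ and its goal
requires $(0,1)$. The successful coalitions consist of agent $0$ and exactly $h$ others. In particular, none
of them contains another.

Group a successful coalition $C$ in an equivalent game with one resource. Surpluses are now integers, so some
group has a non-negative surplus. That group is successful, and hence equals $C$. Let $g$ be its goal. The set
of all agents who want $g$ contains $C$ and has the witness $\{g\}$, so it also equals $C$. Thus $g$
determines $C$, and there are at least $\binom{2h}{h}$ goals.
\end{proof}

\section{Exchanging Resources for Bits}\label{sec:upper}

\subsection{Ledgers}
We work with an intermediate representation that allows negative numbers.

\begin{definition}
A \textbf{ledger} of dimension $p$ and height $V$, where $V\ge1$ is an integer, gives each agent a finite set
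of \textbf{entries} $(x,c)$ with $x\in\{-V,\dots,V\}^p$ and $c\in\Z$. The integer $c$ is the \textbf{tag}. A
\textbf{selection} for a coalition picks one entry of each member. Its \textbf{total} is the sum of the
vectors $x$, and it is \textbf{balanced} if the tags sum to zero. The ledger \textbf{describes} $\Gamma$ if
\begin{itemize}
\item[\textup{(S)}] every coalition with a balanced selection of non-negative total is successful in
$\Gamma$, and
\item[\textup{(E)}] every successful coalition of $\Gamma$ has a balanced selection of total exactly zero.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ledger}
A game with $t$ resources, bit length $b$ and $\sigma$ shared goals is described by a ledger of dimension $t$
and height $2^{b+1}$. Its tags have absolute value at most $n^{2\sigma}$, and each agent has at most
$(n+1)|G|(2b+2)^t$ entries.
\end{lemma}
\begin{proof}
Let $g_0,\dots,g_{\sigma-1}$ be the shared goals. We first give agent $i$ the following \emph{basic} entries:
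\begin{itemize}
\item for each private $g\in G_i$, the entry $(\en(i)-\req(g),\,0)$;
\item for each $g_j\in G_i$ and each $f\in\{0,\dots,n-1\}$, the \emph{host} entry
$(\en(i)-\req(g_j),\,f n^{2j})$;
\item for each $g_j\in G_i$, the \emph{guest} entry $(\en(i),\,-n^{2j})$.
\end{itemize}
A host pays for a goal and declares $f$ guests. The tags of a selection sum to $\sum_j u_jn^{2j}$, where $u_j$
is the number of declared guests of $g_j$ minus the number of actual guests. Since $|u_j|<n^2$, this sum
vanishes only if every $u_j$ does: otherwise reduce modulo $n^{2j+2}$ for the least $j$ with $u_j\ne0$. So in
a balanced selection for $C$, every goal with a guest has a host. The set $Q$ of selected goals satisfies $C$,
and each of them is paid for at least once. Hence $\en(C)-\req(Q)$ is at least the total, and (S) holds.

Conversely, group a successful coalition. In each group with a shared goal, let one member be the host and
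declare the others as guests. This gives a balanced selection of non-negative total.

To make this total zero, we let agents waste resources. In a basic entry, each coordinate $z$ of the vector
may independently be replaced by any of the numbers
\[
2^e\big(\lfloor z/2^e\rfloor-\delta\big),\qquad e\in\{0,\dots,b\},\quad \delta\in\{0,1\}.
\]
The tag is unchanged. The ledger consists of all entries obtained in this way. The new numbers are at most
$z$, so (S) still holds. As $|z|<2^b$, they have absolute value at most $2^{b+1}$.

For (E), fix one coordinate of the selection found above, with values $z_1,\dots,z_k$. Put
$S_e=\sum_i\lfloor z_i/2^e\rfloor$, so that $S_0\ge0$. Let $e\le b$ be largest with $S_e\ge0$. If $e=b$, then
no term is positive and $S_e=0$. If $e<b$, then $S_e\le 2S_{e+1}+k<k$. In both cases we use this $e$ for all
members, and $\delta=1$ for exactly $S_e$ of them. The coordinate then sums to zero. Doing this in every
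coordinate proves (E).
\end{proof}

The next two lemmas use two elementary facts.
\begin{itemize}
\item[(F1)] For fixed $p$ and any real $y\ge1$ there are pairwise coprime integers $a_1,\dots,a_p$ with
$y\le a_j=O(y)$. Take the least power of the $j$th prime that is at least $y$.
\item[(F2)] If $k$ integers in $[0,a)$ sum to a multiple of $a$, then subtracting $a$ from some of them makes
the sum zero. Indeed, the sum is $\ell a$ with $0\le\ell<k$.
\end{itemize}

\subsection{Adding a Resource}
The new coordinate takes over a residue from each of the old ones.

\begin{lemma}\label{lem:add}
Fix $p\ge1$. If $\Gamma$ is described by a ledger of dimension $p$ and height $V$, then it is described by a
ledger of dimension $p+1$ and height $O(V^{p/(p+1)})$, with the same tags and at most twice as many entries.
\end{lemma}
\begin{proof}
Take $a_1,\dots,a_p$ from (F1) with $y=V^{1/(p+1)}$, and let $a=a_1\cdots a_p=O(V^{p/(p+1)})$. For an entry
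$(x,c)$, let $z_0\in[0,a)$ satisfy $z_0\equiv x_j\pmod{a_j}$ for all $j$. Replace the entry by two entries
with tag $c$ and vectors
\[
x'=\Big(\frac{x_1-z}{a_1},\dots,\frac{x_p-z}{a_p},\ z\Big),\qquad z\in\{z_0,\,z_0-a\}.
\]
We have $|z|\le a$ and $|x_j-z|/a_j\le(V+a)/a_j=O(V^{p/(p+1)})$, which gives the height.

The identity $x_j=a_jx'_j+x'_{p+1}$ is linear, so it also holds for totals. Its coefficients are positive.
Hence a non-negative new total comes from a non-negative old total, and (S) is preserved.

For (E), take an old balanced selection of total zero. The numbers $z_0$ of its entries sum to a multiple of
every $a_j$, and hence of $a$. By (F2) we can choose the values $z$ so that they sum to zero. By the identity,
the other new coordinates then sum to zero too.
\end{proof}

\subsection{Removing a Resource}
We now check that the last coordinate sums to zero by storing its residues in the high-order digits of the
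other coordinates. The low-order digits of \emph{all} remaining coordinates keep their former role.

\begin{lemma}\label{lem:remove}
Fix $p\ge2$. If $\Gamma$ is described by a ledger of dimension $p+1$ and height $V$, then it is described by a
ledger of dimension $p$ and height $O((nV)^{p/(p-1)})$, with the same tags and at most $2^{p-1}$ times as many
entries.
\end{lemma}
\begin{proof}
Let $\Lambda=nV+1$, and take $a_1,\dots,a_{p-1}$ from (F1) with $y=\Lambda^{1/(p-1)}$. For an entry $(x,c)$,
consider all choices of
\[
u_j\in\{\,x_{p+1}\bmod a_j,\ \ (x_{p+1}\bmod a_j)-a_j\,\}\qquad(1\le j\le p-1),
\]
and put $u_p=-(u_1+\dots+u_{p-1})$. Each choice gives a new entry with tag $c$ and coordinates
$x'_j=x_j+\Lambda u_j$ for $1\le j\le p$. The height is $O(\Lambda^{p/(p-1)})$.

For (S), take a new balanced selection of non-negative total. Let $X_j$ and $U_j$ be the sums of the
underlying values $x_j$ and $u_j$. Since $|X_j|<\Lambda$ and $X_j+\Lambda U_j\ge0$, the integer $U_j$ is
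non-negative for each $j\le p$. But $U_1+\dots+U_p=0$, so all $U_j$ vanish. It follows that $X_j\ge0$ for
$j\le p$. Also $X_{p+1}\equiv U_j=0\pmod{a_j}$ for $j<p$, while $|X_{p+1}|<\Lambda\le a_1\cdots a_{p-1}$.
Thus $X_{p+1}=0$, and the old total is non-negative.

For (E), take an old balanced selection of total zero. For each $j<p$ the residues $x_{p+1}\bmod a_j$ sum to a
multiple of $a_j$, so by (F2) we can make $U_j=0$. Then $U_p=0$, and the new total is zero.
\end{proof}

\subsection{The Translation}
\begin{theorem}\label{thm:upper}
Fix $t\ge1$ and $s\ge2$. Given a game with $n$ agents, $t$ resources, bit length $b$ and $\sigma$ shared
goals, we can construct in polynomial time an equivalent game with
\begin{itemize}
\item $s$ resources,
\item $O(n^2|G|\,b^t)$ goals, all of them private, and
\item bit length at most $\rho(t,s)\,b+2\sigma\log n+O(\log n)$.
\end{itemize}
\end{theorem}
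\begin{proof}
Start from the ledger of Lemma~\ref{lem:ledger}. If $s>t$, apply Lemma~\ref{lem:add} for $p=t,\dots,s-1$. If
$s<t$, apply Lemma~\ref{lem:remove} for $p=t-1,t-2,\dots,s$. The exponents telescope:
\[
\prod_{p=t}^{s-1}\frac p{p+1}=\frac ts,\qquad\qquad \prod_{p=s}^{t-1}\frac p{p-1}=\frac{t-1}{s-1}.
\]
We obtain a ledger of dimension $s$ and height $V\le2^{\rho(t,s)b}n^{O(1)}$ that describes the game. It has
$O(n^2|G|\,b^t)$ entries in all.

Next we remove the tags. Let $\Lambda=nV+1$, and associate with an entry $(x,c)$ the vector
\[
y=(x_1+\Lambda c,\ x_2-\Lambda c,\ x_3,\dots,x_s).
\]
If a selection is not balanced, then the sum of its vectors $y$ is negative in one of the first two
coordinates. If it is balanced, then this sum equals its total. By (S) and (E), a coalition is successful if
and only if it has a selection whose vectors $y$ have a non-negative sum.

Let $L=V+\Lambda n^{2\sigma}$. In the new game each agent owns $L$ units of every resource. For each of its
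entries it has a private goal with requirement $(L,\dots,L)-y$, whose coordinates lie in $[0,2L]$. Any witness
can be reduced to one goal per member, and its surplus is then the sum of the vectors $y$. So the two games
are equivalent. The bound on the bit length follows from the value of $L$, and every step takes polynomial
time.
\end{proof}

\section{The Exchange Rate is Optimal}\label{sec:rate}
We need a system of equations that has many solutions, any two of which are far apart.

\begin{lemma}\label{lem:code}
Let $d,h,\ell\ge1$ and $q\ge2$ be integers with $2^{d\ell}=(8q)^h$. There are vectors
$w_1,\dots,w_{2h}\in\{0,\dots,2^\ell-1\}^d$ and $\tau\in\Z^d_{\ge0}$ such that
\begin{enumerate}
\item $\sum_j\delta_jw_j\ne0$ for every non-zero $\delta\in\{-(q-1),\dots,q-1\}^{2h}$ with at most $h$
non-zero coordinates;
\item the set $Z=\{a\in\{0,\dots,q-1\}^{2h}:\sum_ja_jw_j=\tau\}$ has at least $(q/8)^h/(2hq)^d$ elements.
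\end{enumerate}
\end{lemma}
\begin{proof}
Choose the $w_j$ independently and uniformly. There are at most $\binom{2h}{h}(2q-1)^h<(8q)^h$ vectors
$\delta$ as in (1), and each gives sum zero with probability at most $2^{-d\ell}$. So some choice
satisfies~(1). The $q^{2h}$ sums $\sum_ja_jw_j$ take at most $(2hq2^\ell)^d=(2hq)^d(8q)^h$ values. Let $\tau$
be a most frequent one.
\end{proof}

\begin{theorem}\label{thm:rate}
Fix $t\ge1$, $s\ge2$ and $\varepsilon>0$. For infinitely many $b$ there is a game with $t$ resources, one
goal, $O_\varepsilon(b)$ agents and bit length at most $b$, such that every equivalent game with $s$ resources
and bit length at most $(\rho(t,s)-\varepsilon)b$ has at least $2^{\varepsilon b/2}$ goals.
\end{theorem}
\begin{proof}
Put $(d,e)=(t,s)$ if $s\ge t$, and $(d,e)=(t-1,s-1)$ if $s<t$. Then $d,e\ge1$ and $\rho(t,s)=d/e$. Fix a
positive integer $c$ with $8d/(c+3)<\varepsilon/2$. Let $q=2^c$, let $h$ be a large multiple of $d$, and let
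$\ell=(c+3)h/d$. Take $w_j$, $\tau$ and $Z$ from Lemma~\ref{lem:code}, and let $U=dq2^\ell$. We build $\Gamma$
as follows.
\begin{itemize}
\item The agents are the pairs $(j,\alpha)$ with $1\le j\le 2h$ and $0\le\alpha<q$. We call $j$ the
\emph{position} of the agent.
\item There is one goal, which all agents want.
\item On the first $d$ resources, agent $(j,\alpha)$ owns $\alpha w_j$ and the goal requires $\tau$.
\item If $s<t$, there is one more resource. Agent $(j,\alpha)$ owns $U-\|\alpha w_j\|_1$ units of it, and the
goal requires $2hU-\|\tau\|_1$ units.
\end{itemize}
All numbers lie in $[0,2hU]$. So the bit length is at most $b=\lceil\log(2hU+1)\rceil=\ell+O(\log h)$, and
there are $2hq=O_\varepsilon(b)$ agents. For $a\in\{0,\dots,q-1\}^{2h}$ let $C(a)=\{(j,a_j):1\le j\le2h\}$. If
$s\ge t$, then $C(a)$ is successful exactly when $\sum_ja_jw_j\ge\tau$. If $s<t$, the last resource adds the
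condition $\|\sum_ja_jw_j\|_1\le\|\tau\|_1$, so $C(a)$ is successful exactly when $\sum_ja_jw_j=\tau$.

Let $\Gamma'$ be an equivalent game with $s$ resources, $M$ goals and bit length $b'$. For each $a\in Z$,
group $C(a)$ in $\Gamma'$ and list its members so that each group is consecutive. Cut the list after $h$
members; at most one group is cut. Define the following.
\begin{itemize}
\item $P(a)$ is the set of positions in the first half, and $g(a)$ is the goal assigned to the $h$th member.
\item $Q_1(a)$ is the set of goals assigned to the first half. It contains $g(a)$.
\item $Q_2(a)$ is the set of goals assigned to the second half, with $g(a)$ left out.
\item $v(a)$ is the surplus of the first half with $Q_1(a)$, and $u(a)$ is the surplus of the second half with
$Q_2(a)$.
\end{itemize}
The sets $Q_1(a)$ and $Q_2(a)$ partition a witness, so $v(a)+u(a)\ge0$. Every coordinate of $v(a)$ has
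absolute value less than $h2^{b'}$, and so takes fewer than $D=2h2^{b'}$ values. Split $Z$ into at most $4^hM$
classes according to the pair $(P(a),g(a))$. We claim that each class has at most $D^e$ elements.

Let $a,a'$ lie in the class of $(P,g)$, and suppose that $v(a')\ge v(a)$. Let $a''$ agree with $a'$ on $P$ and
with $a$ elsewhere. Then $C(a'')$ is the disjoint union of the first half of $C(a')$ and the second half of
$C(a)$. It is satisfied by $Q_1(a')\cup Q_2(a)$, because $g\in Q_1(a')$. Since $v(a')+u(a)\ge0$,
Lemma~\ref{lem:glue} shows that $C(a'')$ is successful in $\Gamma'$, and hence in $\Gamma$. Therefore
\begin{equation}\label{eq:swap}
\sum_{j\in P}(a'_j-a_j)w_j\ge0,\qquad\text{with equality if } s<t .
\end{equation}
Equality in \eqref{eq:swap} forces $a=a'$. Indeed, the corresponding sum over the other $h$ positions then
vanishes too, as $a,a'\in Z$, and Lemma~\ref{lem:code}(1) applies to each of the two sums.

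If $s\ge t$ and $v(a)=v(a')$, then \eqref{eq:swap} also holds with $a$ and $a'$ exchanged, so $a=a'$. Thus the
$s$ coordinates of $v(a)$ determine $a$ within its class. If $s<t$ and $v(a),v(a')$ agree in their first $s-1$
coordinates, then these vectors are comparable, and again $a=a'$. This proves the claim.

We conclude that $(q/8)^h/(2hq)^d\le|Z|\le4^hMD^e$. Taking logarithms gives
\[
eb'+\log M\ \ge\ (c-5)h-O(\log h)\ =\ \Big(d-\frac{8d}{c+3}\Big)b-O(\log b)\ \ge\ (d-\varepsilon/2)\,b
\]
for large $h$. If $b'\le(d/e-\varepsilon)b$, then $\log M\ge\varepsilon b/2$.
\end{proof}

The proof only examines the coalitions $C(a)$. So it also applies to a game with no shared goal: give each
agent one private goal, which has the requirement above for agents in position~1 and is free for all others.

\section{The Parameter $\sigma$: Case of Many Shared Goals}\label{sec:shared}
The term $2\sigma\log n$ in Theorem~\ref{thm:upper} comes from making all goals private. One might hope to
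avoid it by letting the new game share goals too. We show that this is impossible when a resource is removed.

Fix $t\ge2$. For $m\ge2$ put $h=m^2$ and $q=2t^2h$, and define the game $\Gamma_m$ as follows.
\begin{itemize}
\item There are $m$ \emph{colors} and $t$ \emph{types}, with $q$ agents for each pair of a color and a type.
\item An agent of type $r$ owns one unit of resource $r$ and nothing else.
\item Each color has one goal, wanted exactly by the agents of that color. It requires $h$ units of each of
the $t$ resources.
\end{itemize}
A coalition that meets exactly $j$ colors is successful if and only if it has at least $hj$ agents of each
type. A \emph{block} is a coalition of one color with exactly $h$ agents of each type. In $\Gamma_m$ a block
needs only one goal. With fewer resources, some blocks need many.

\begin{lemma}\label{lem:block}
Let $\Gamma'$ be equivalent to $\Gamma_m$, with $s<t$ resources and at most $2^m$ goals. Then every color has
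a block all of whose witnesses in $\Gamma'$ contain more than $m$ goals.
\end{lemma}
\begin{proof}
Fix a color. For each resource $j$ of $\Gamma'$, fix an ordering of the agents of this color by non-increasing
endowment of $j$ in $\Gamma'$. For a goal set $Q$ of $\Gamma'$, let $Y(Q)$ be the set of agents of this color
that $Q$ satisfies. Let $T_j(Q)$ consist of the first $th$ members of $Y(Q)$ in the $j$th ordering, or of all
its members if there are fewer. Put $T(Q)=\bigcup_jT_j(Q)$, so that $|T(Q)|\le sth<q/2$.

There are at most $(2^m)^m=2^h$ non-empty sets $Q$ with at most $m$ goals. A uniformly random $h$-subset of
the $q$ agents of this color and of type $r$ lies inside a given $T(Q)$ with probability less than $2^{-h}$.
So for each type $r$ there is such a subset $K_r$ that lies inside none of these sets $T(Q)$. Let
$K=K_1\cup\dots\cup K_t$.

Suppose that the block $K$ has a witness $Q$ with at most $m$ goals. Then $K\subseteq Y(Q)$ and
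$K\not\subseteq T(Q)$. Hence each $T_j(Q)$ has exactly $th=|K|$ members and differs from $K$. Pick
$i_j\in T_j(Q)\setminus K$ for $j=1,\dots,s$. Since $s<t$, some type $r$ is not the type of any $i_j$. Pick
$i\in K_r\setminus T(Q)$. For each $j$, agent $i_j$ precedes $i$ in the $j$th ordering, and so owns at least
as much of resource $j$ as $i$ does. Thus in $\Gamma'$ the coalition
\[
K'=(K\setminus\{i\})\cup\{i_1,\dots,i_s\}
\]
owns at least as much of every resource as $K$. It is satisfied by $Q$, so it is successful in $\Gamma'$. But
it has only $h-1$ agents of type $r$, so it fails in $\Gamma_m$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:shared}
Fix $t>s\ge1$. The game $\Gamma_m$ has $t$ resources, $n=2t^3m^3$ agents, $\sigma=m$ goals and numbers at most
$m^2$. Every equivalent game with $s$ resources has more than $2^m$ goals, or has bit length at least
\[
\frac{m\log m}{s}-\log(2tm^3)=\Omega(\sigma\log n).
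\]
In particular, every such game has size $2^{\Omega(n^{1/3})}$ when its numbers are written in unary.
\end{theorem}
\begin{proof}
Let $\Gamma'$ be an equivalent game with $s$ resources, at most $2^m$ goals and bit length $b'$. For each
color $\gamma$ take a block $B_\gamma$ from Lemma~\ref{lem:block}, and group it in $\Gamma'$. It has more than
$m$ groups, which we number arbitrarily. For $1\le c\le m$, let $v_\gamma(c)\in\Z^s$ be the sum of the
surpluses of its first $c$ groups. Each coordinate of $v_\gamma(c)$ has absolute value less than $th2^{b'}$.
We claim that the $m^m$ sums
\[
v_1(c_1)+\dots+v_m(c_m),\qquad (c_1,\dots,c_m)\in\{1,\dots,m\}^m,
\]
are distinct. This gives $m^m\le(2mth\,2^{b'})^s$, which is the stated bound on the bit length.

Suppose that two different tuples $(c_\gamma)$ and $(c'_\gamma)$ give the same sum. Let
$S^+=\{\gamma:c_\gamma>c'_\gamma\}$ and $S^-=\{\gamma:c_\gamma<c'_\gamma\}$. Their union $S$ is non-empty. For
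$\gamma\in S$, let $D_\gamma$ be the union of the groups of $B_\gamma$ numbered from
$\min(c_\gamma,c'_\gamma)+1$ to $\max(c_\gamma,c'_\gamma)$, and let $E_\gamma=B_\gamma\setminus D_\gamma$.
Both sets are non-empty. Let $d_\gamma$ and $e_\gamma$ be the sums of the surpluses of their groups. Then
\[
d_\gamma+e_\gamma\ge0\quad(\gamma\in S),\qquad\qquad
\sum_{\gamma\in S^+}d_\gamma=\sum_{\gamma\in S^-}d_\gamma .
\]
Consider the coalitions
\[
C_1=\bigcup_{\gamma\in S^+}D_\gamma\ \cup\bigcup_{\gamma\in S^-}E_\gamma,\qquad\qquad
C_2=\bigcup_{\gamma\in S^-}D_\gamma\ \cup\bigcup_{\gamma\in S^+}E_\gamma .
\]
The surpluses of the groups in $C_1$ sum to $\sum_{\gamma\in S^-}(d_\gamma+e_\gamma)\ge0$. Those of the groups
in $C_2$ sum to $\sum_{\gamma\in S^+}(d_\gamma+e_\gamma)\ge0$. By Lemma~\ref{lem:glue} both coalitions are
successful in $\Gamma'$, and hence in $\Gamma_m$. Each of them meets every color in $S$, so each has at least
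$th|S|$ members. But together they partition $\bigcup_{\gamma\in S}B_\gamma$, which has only $th|S|$ members.
This contradiction proves the claim.

Finally, an equivalent game with $s$ resources thus has more than $2^m$ goals or contains a number of
magnitude $2^{\Omega(m\log m)}$. In either case its unary size is $2^{\Omega(m)}=2^{\Omega(n^{1/3})}$.
\end{proof}

\section{Conclusions and Directions for Future Work}
For fixed numbers of resources, the value of one more resource depends on how numbers are written. In binary,
the second resource can save an exponential factor and later ones save only a polynomial factor. In unary the
same holds when the number of shared goals is bounded, but with unrestricted sharing every resource can save a
superpolynomial factor. For $s\ge2$ and boundedly many shared goals, the best factor by which a translation
with polynomially many goals multiplies the bit length is exactly $\max\{t/s,(t-1)/(s-1)\}$, up to an additive
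$O(\log n)$ bits.

Three questions remain open. First, our translation has a factor $b^t$ in its number of goals, and we do not
know whether two resources suffice at polynomial cost when $t$ is unbounded. Second, we proved that the term
$\sigma\log n$ is needed only for $s<t$; it may be avoidable when resources are added. Third,
Theorem~\ref{thm:one} bounds the unary size of the smallest equivalent game by $2^{O(n)}$, while
Theorem~\ref{thm:shared} gives $2^{\Omega(n^{1/3})}$. It would be interesting to close this gap for
$2\le s<t$.

\end{document}
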